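# THE DIMENSION-FREE COMPLEXITY OF FINDING STATIONARY POINTS WITH DISCONTINUOUS SAMPLE PERFORMANCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much simulation is needed to find a point with gradient norm at most $\eta$ when the objective is a known penalty plus the expectation of a payoff containing an indicator. The simulator returns pathwise values and derivatives for independently sampled seeds. We assume a bounded initial gap, second-moment bounds at each parameter, and bounded derivatives of orders $2,\dots,s+1$ of the objective, jointly in the parameter and the threshold. The optimal dimension-free cost is then of order $\eta^{-3-2/s}$, and Delta-family pathwise gradients with momentum attain it. The lower bound covers all randomized algorithms and counts only distinct seeds: for any prescribed finite budget of reruns with common random numbers, it holds in sufficiently high dimension. Without the indicator, the optimal order is $\eta^{-3-1/s}$. In fixed dimension, under uniform Lipschitz and boundedness conditions, reruns bring the discontinuous problem down to this smaller order, up to logarithms.

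## 1 INTRODUCTION

Sensitivities are often estimated in order to drive an optimizer. When the sample performance contains an indicator, as it does for a shortfall probability, a digital payoff or a classification error, infinitesimal perturbation analysis (IPA) misses the contribution of the jump. Cui et al. (2024) repair this by replacing the indicator with an integrated Delta family of width $\sqrt\varepsilon$ before differentiating. Their Delta-Family IPA (DF-IPA) estimator is a relative of the kernel estimator of Liu and Hong (2011). It is biased for fixed $\varepsilon$, its variance typically diverges as $\varepsilon\to0$, and they leave the choice of $\varepsilon$ open. We address the question behind that choice. How much simulation does it take to optimize such a performance, and can any other use of the same simulator do better?

Unbiased estimators are available when the random inputs can be differentiated or manipulated (Peng et al. 2018; Lakshtanov 2026). DF-IPA needs no such access, and we study the setting without it. Smoothed pathwise gradients have been used in stochastic approximation (Andrieu et al. 2011; Wagner et al. 2024), to our knowledge without matching lower bounds. Hu et al. (2016) give lower bounds for convex optimization with abstract biased gradient oracles, but these do not cover algorithms that see the underlying simulation output. With unbiased gradients of bounded variance, order $\eta^{-4}$ queries are sufficient (Ghadimi and Lan 2013) and necessary (Arjevani et al. 2023) to reach gradient norm $\eta$. Higher smoothness improves the upper bound to $\eta^{-3-1/s}$, up to logarithms (Cutkosky and Mehta 2020; He 2024).

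Common random numbers make the discontinuous problem different. Only a fraction of order $\sqrt\varepsilon$ of the replications land near the threshold, and an algorithm can store their seeds and rerun just those. Arjevani et al. (2023) allow reuse of seeds but bound the number of queries. We bound the number of distinct seeds, by constructing models in which an informative seed stops being informative once it has been used. The distinction between samples and queries was emphasized by Foster et al. (2019). In their sample-based model the entire sample function is revealed, whereas here it is revealed locally. Table 1 summarizes the results.

Table 1: Cost of reaching gradient norm $\eta$ in dimension $d$, with $s$ as in Definition 1.

| Setting | Seeds | Runs |
|---|---|---|
| Discontinuous, optimal dimension-free order (Theorems 3, 4) | $\eta^{-3-2/s}$ | $\eta^{-3-2/s}$ |
| Continuous, optimal dimension-free order (Theorems 3, 4) | $\eta^{-3-1/s}$ | $\eta^{-3-1/s}$ |
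| Discontinuous, upper bound up to logarithms under the conditions of Theorem 6 | $d\,\eta^{-2-1/s}$ | $d\,\eta^{-3-1/s}$ |

The results have limits. Seeds are sampled and cannot be designed by the algorithm. The lower bound against reruns uses a very large dimension, and its sample paths have finite but very large Lipschitz constants. Neither feature is needed against algorithms that use each seed once (Remark 5).

Our contributions are as follows:

1. We find the dimension-free complexity $\eta^{-3-2/s}$, with no logarithmic gap, and show that DF-IPA with $\varepsilon\asymp\eta^{2/s}$ attains it. The upper bound adapts known momentum schemes. The lower bound is the main new result.
2. We introduce a watermarking construction that makes the lower bound hold under adaptive reuse of seeds. For continuous performances and $s=1$, it strengthens the known bound of $\eta^{-4}$ queries to $\eta^{-4}$ distinct seeds.
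3. We give a screening algorithm that, in fixed dimension, removes the extra factor $\eta^{-1/s}$ up to logarithms.

Section 2 states the results, Section 3 concludes, and Appendix A contains the proofs.

## 2 MAIN RESULTS

Let $\theta\in\mathbb R^d$ and let $\xi$ be a random seed. For a known smooth penalty $c$, define

$$P(\theta,y)=c(\theta)+\mathbb E\big[g(\theta,\xi)\,\mathbb 1_{\{h(\theta,\xi)\ge y\}}\big],\qquad p(\theta)=P(\theta,0).$$

We make the usual pathwise assumptions. The functions $g$ and $h$ are locally Lipschitz in $\theta$ with square-integrable constants. At each $\theta$ they are almost surely differentiable, and $g$ is square-integrable. Norms are Euclidean or operator norms. Throughout, $s\ge1$ is an integer, $C$ denotes constants depending only on $s$, and $\eta$ is sufficiently small in terms of $s$.

**Definition 1** A model is *$s$-regular* if

(i) $p(0)-\inf p\le1$;

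(ii) $P\in C^{s+1}(\mathbb R^d\times\mathbb R)$, and its derivatives of orders $2,\dots,s+1$ have norm at most 1;

(iii) $\mathbb E\|\nabla g\|^2\le1$ and $\mathbb E\big[g^2\|\nabla h\|^2\mathbb 1_{\{|h|\le t\}}\big]\le t$ for all $\theta$ and $t>0$.

A *continuous $s$-regular* model is defined in the same way, with the indicator and the condition on $h$ omitted.

**Definition 2** An *$(n,Q)$-algorithm* knows $d,s,\eta,c$ and holds the labels of $n$ independent seeds $\xi_1,\dots,\xi_n$. It makes at most $Q$ runs. In each run it chooses $i$ and $\theta$, adaptively and possibly at random, and receives $g,h,\nabla g,\nabla h$ at $(\theta,\xi_i)$. It then outputs $\hat\theta$, and it *succeeds* if $\|\nabla p(\hat\theta)\|\le\eta$.

### 2.1 DF-IPA Combined with Momentum

Fix a Schwartz function $k$ with $\int k=1$ and $\int u^jk(u)\,du=0$ for $1\le j<s$. Put $b=\sqrt\varepsilon$ and $\delta_\varepsilon(u)=k(u/b)/b$. For $s\le2$ we may take $k(u)=e^{-u^2/4}/(2\sqrt\pi)$, which is the choice of Cui et al. (2024). The DF-IPA estimator is

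$$D(\theta)=\nabla c+\nabla g\int_{-\infty}^{h}\delta_\varepsilon(u)\,du+g\,\delta_\varepsilon(h)\nabla h. \tag{1}$$

**Lemma 1** In an $s$-regular model and for $b\le1$, we have $\|\mathbb ED-\nabla p\|\le Cb^s$ and $\mathbb E\|D-\mathbb ED\|^2\le C/b$.

We use normalized descent with extrapolated momentum. For $s=2$ this is the scheme of Cutkosky and Mehta (2020), and for larger $s$ it is a version of that of He (2024). Let $\ell_0,\dots,\ell_{s-1}$ be the Lagrange polynomials of the nodes $0,\dots,s-1$. For $\beta\in(0,1]$, put

$$\omega_j=\frac{\ell_j(\beta)-(1-\beta)\ell_j(0)}{\beta}.$$

Start from $\theta_0=0$ and $\Gamma_0=D(0)$. With $u_t=-\Gamma_t/\|\Gamma_t\|$, or $u_t=0$ if $\Gamma_t=0$, iterate

$$\theta_{t+1}=\theta_t+\beta b\,u_t,\qquad \Gamma_{t+1}=(1-\beta)\Gamma_t+\beta\sum_{j=0}^{s-1}\omega_jD(\theta_t+jb\,u_t). \tag{2}$$

Output $\hat\theta$ chosen uniformly from $\theta_0,\dots,\theta_{N-1}$.

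**Lemma 2** Assume (i) and (ii). Let $D$ be any gradient estimator whose bias is at most $Cb^s$ and whose variance is at most $\sigma^2$ at every call, conditionally on the past. Then

$$\mathbb E\|\nabla p(\hat\theta)\|\le C\Big(\frac{1+\sigma b}{N\beta b}+\sigma\sqrt\beta+b^s+\beta b\Big). \tag{3}$$

Use a fresh seed for every call, and for a small constant $\kappa$ take

$$b=(\kappa\eta)^{1/s},\qquad \beta^{-1}=\big\lceil(\kappa\eta)^{-2}b^{-1}\big\rceil,\qquad N=\big\lceil(\kappa\eta\beta b)^{-1}\big\rceil. \tag{4}$$

By Lemma 1, the right side of (3) is at most $C\kappa\eta\le\eta/10$. In a continuous model the same holds with $D=\nabla c+\nabla g$ and $\beta^{-1}=\lceil(\kappa\eta)^{-2}\rceil$. Markov's inequality gives the following.

**Theorem 3** In every dimension and every $s$-regular model, scheme (2) succeeds with probability at least $9/10$ using at most $C\eta^{-3-2/s}$ runs, each with its own seed. In continuous $s$-regular models, $C\eta^{-3-1/s}$ runs suffice.

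For the Gaussian family and $s=2$, a budget of $n$ runs gives gradient norm $O(n^{-1/4})$ with $\varepsilon\asymp n^{-1/4}$. Balancing bias and variance for a single gradient would instead suggest $\varepsilon\asymp n^{-2/5}$.

### 2.2 A Matching Lower Bound

**Theorem 4** There is a constant $C=C(s)$ with the following property. For every sufficiently small $\eta$ and every finite $Q$, there is a dimension $d$ in which each $(n,Q)$-algorithm with

$$n\le C^{-1}\eta^{-3-2/s}$$

succeeds with probability at most $1/5$ on some $s$-regular model. In this model $g\equiv1$, the penalty $c$ is a multiple of $\|\theta\|^2$, and $h$ is infinitely differentiable in $\theta$.

The same failure occurs for continuous $s$-regular models when $n\le C^{-1}\eta^{-3-1/s}$. Both bounds hold even if each run returns the derivatives in $\theta$ of all orders.

An algorithm cannot use more seeds than runs. Theorems 3 and 4 therefore determine the dimension-free order of both resources, and the discontinuity costs a factor of order exactly $\eta^{-1/s}$.

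The hard objective is a chain of about $\eta^{-1-1/s}$ hidden directions, which must be discovered in order. A new direction is shown only by special seeds, which lie near the threshold and have probability about $\eta^{2+1/s}$. The chain and its random rotation follow Carmon et al. (2020), and the use of rare revealing seeds follows Arjevani et al. (2023).

With these ingredients alone, rerunning one special seed would reveal the whole chain. We therefore attach to each revealed direction a watermark that names the special seeds used to reach it. A special seed that detects its own name reveals nothing new. Writing information about the sample into the iterate is an idea used by Amir et al. (2021) against gradient descent. Our construction must work against every algorithm, so it must also prevent the detector's own gradient from being used to erase the watermark.

**Remark 5** For algorithms that use each seed once, Theorem 4 holds with $d$ polynomial in $1/\eta$ and with sample paths whose global Lipschitz constants have second moment at most 1.

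### 2.3 Reusing Seeds in Fixed Dimension

When the dimension is fixed and the sample paths are uniformly Lipschitz, seeds far from the threshold can be set aside for many iterations. The bookkeeping resembles the neighbor lists of molecular dynamics (Verlet 1967).

**Theorem 6** Consider $s$-regular models in which $|g|\le1$, both $g$ and $h$ are 1-Lipschitz in $\theta$ for every seed, and $\mathbb P(|h(\theta,\xi)|\le t)\le t$ for all $\theta$ and $t>0$. There is an $(n,Q)$-algorithm that succeeds with probability at least $4/5$ on every such model, with

$$n\le Cd\,\eta^{-2-1/s}\log(d/\eta),\qquad Q\le Cd\,\eta^{-3-1/s}\log^2(d/\eta).$$

## 3 CONCLUSION

For $s$-regular models, no algorithm based on local evaluations of sampled paths has a better dimension-free order than DF-IPA with momentum. This includes other smoothers, higher pathwise derivatives, and optimization of a sample average through local evaluations. In fixed dimension and under uniform Lipschitz bounds, reusing seeds does improve on that order.

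Two questions remain open here. The first is the dimension-free complexity with reruns when the sample paths are uniformly Lipschitz or uniformly smooth. The second is the corresponding theory for quantiles and distortion risk measures.

## A PROOFS

### A.1 Proof of Lemma 1

By Fubini's theorem,

$$c+\mathbb E\Big[g\int_{-\infty}^h\delta_\varepsilon\Big]=\int P(\theta,y)\,\delta_\varepsilon(y)\,dy.$$

The random variable on the left is locally Lipschitz with an integrable constant, and $\nabla_\theta P$ is Lipschitz. Differentiating both sides gives $\mathbb ED=\int\nabla_\theta P(\theta,y)\delta_\varepsilon(y)\,dy$. Taylor's formula in $y$, condition (ii) and the vanishing moments of $k$ give the bias bound.

The term containing $\nabla g$ in (1) has second moment at most $\|k\|_1^2$. Since $k(u)^2\le C\sum_{j\ge0}4^{-j}\mathbb 1_{\{|u|\le2^j\}}$, condition (iii) bounds the second moment of the last term by $Cb^{-2}\sum_j4^{-j}2^jb\le C/b$. ∎

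### A.2 Proof of Lemma 2

The weights $\omega_j$ are bounded uniformly in $\beta$. Every polynomial $q$ of degree less than $s$ satisfies

$$q(\beta)=(1-\beta)q(0)+\beta\sum_j\omega_jq(j).$$

The function $q(r)=\nabla p(\theta_t+rb\,u_t)$ has $\|q^{(s)}\|\le b^s$. By Taylor's formula at 0, it satisfies this identity up to an error $C\beta b^s$. Hence $\Delta_t=\Gamma_t-\nabla p(\theta_t)$ obeys

$$\Delta_{t+1}=(1-\beta)\Delta_t+\beta(\zeta_t+r_t),$$

where $\|r_t\|\le Cb^s$ and the $\zeta_t$ are martingale differences with $\mathbb E\|\zeta_t\|^2\le C\sigma^2$. Unrolling the recursion gives

$$\mathbb E\|\Delta_t\|\le(1-\beta)^t\sigma+C\sigma\sqrt\beta+Cb^s.$$

Next, $\langle\nabla p(\theta_t),u_t\rangle\le-\|\nabla p(\theta_t)\|+2\|\Delta_t\|$, so by (ii),

$$p(\theta_{t+1})\le p(\theta_t)-\beta b\|\nabla p(\theta_t)\|+2\beta b\|\Delta_t\|+(\beta b)^2/2.$$

Sum over $t<N$, take expectations and use (i). ∎

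### A.3 Proof of Theorem 4

Fix a smooth even function $\gamma:\mathbb R\to[0,1]$ that equals 1 on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. Let $U$ have density proportional to $\gamma(y/K)$. For $K=K(s)$ large, $\Lambda(y)=\mathbb P(U\ge y)$ has derivatives of orders $1,\dots,s+1$ bounded by $1/2$, and it has a constant slope $-\lambda<0$ on $[-1,1]$. Set

$$\mu=8\eta/\lambda,\qquad b=(A\mu)^{1/s},\qquad\rho=A\mu^2,\qquad T=\lfloor1/(A\mu b)\rfloor.$$

Here $A=A(s)$ is a large constant, and the constants $C$ in Steps 1–4 do not depend on it. For small $\eta$ we have $b,\rho\le1\le T$ and

$$\max\big\{\mu bT,\ \mu\sqrt T,\ \mu b^{-s},\ \mu^2/\rho\big\}\le1/A. \tag{5}$$

We may take $n=\lfloor T/(10\rho b)\rfloor$ in the discontinuous case and $n=\lfloor T/(10\rho)\rfloor$ in the continuous case, since these have the orders stated in the theorem. We may also assume $Q\ge1$.

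**Step 1: the chain.** Choose smooth nondecreasing functions $\Psi,\Phi\ge0$ as follows. The function $\Psi$ is 0 on $(-\infty,\frac12]$ and 1 on $[1,\infty)$. The derivative $\Phi'$ has compact support and is at least 1 on $[-1,1]$. For $x\in\mathbb R^T$, with $x_0=1$, define

$$f(u,v)=\Psi(-u)\Phi(-v)-\Psi(u)\Phi(v),\qquad F(x)=\sum_{t=1}^Tf(x_{t-1},x_t),$$

$$\Theta_t(x)=\gamma\Big(\sum_{j\ge t}(1-\gamma(x_j))^2\Big),\qquad r_t(x)=\Theta_t(x)\big[f(x_{t-1},x_t)-f(x_{t-1},0)\big].$$

Split $F=F_1+F_2+F_3$, where

$$F_1=F-\sum_tr_t,\qquad F_2=\sum_tr_t\,\big(1-\gamma(x_t/\rho)\big),\qquad F_3=\sum_tr_t\,\gamma(x_t/\rho).$$

These functions have three properties.

**(P1)** The functions $F$ and $F_1$ are bounded by $CT$, their gradients by $C\sqrt T$, and their derivatives of orders $2,\dots,s+1$ by $C$. The sum $F_2+F_3$ and its derivatives up to order $s+1$ are bounded by $C$. Also $|F_3|\le C\rho$ and $\|\nabla F_3\|\le C$.

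Indeed, the $j$-th derivative of $F$ in a unit direction $x'$ is at most $C\sum_t|x'_t|^j$, and polarization turns directional bounds into operator bounds. The same estimate applies to the sum inside $\Theta_t$. On the support of $\Theta_t$ that sum is at most $1/2$, so its gradient is bounded by $C$ there. Thus $\Theta_t$ and $r_t$ have bounded derivatives. On the support of $r_t$ we have $|x_{t-1}|\ge\frac12$ and $|x_j|<\frac12$ for $j\ge t$, so these supports are disjoint. The bounds on $F_3$ follow from $|r_t|\le C|x_t|$.

**(P2)** If $|x_T|<1$, some $j$ satisfies $|x_j|<1$ and $\partial_jF(x)\le-1$.

Take the first $j$ with $|x_j|<1$. Both partial derivatives of $f$ are nonpositive, and $\partial_vf(x_{j-1},x_j)\le-1$.

**(P3)** If $|x_j|<\rho/4$ for all $j\ge t$, then $\partial_jF_1=\partial_jF_2=0$ for $j\ge t$, and $\partial_jF_3=0$ for $j>t$.

On this open set, all terms with index above $t$ vanish, no $\Theta_i$ depends on $x_t,\dots,x_T$, and $\Theta_t=1$. The $t$-th term of $F_1$ is then $f(x_{t-1},0)$, and that of $F_2$ is zero.

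**Step 2: watermarks.** Let $M\ge T$, and call the elements of $[M]=\{1,\dots,M\}$ *names*. Let $E$ be the Euclidean space of points $w=(x,z)$, where $x\in\mathbb R^T$ and $z$ has coordinates

$$z_{S,a,j},\qquad S\subset[M],\quad1\le|S|\le T,\quad a\in[M],\quad1\le j\le Q.$$

Write $e_t$ and $e_{S,a,j}$ for the coordinate vectors. Put $z_{S,a,Q+1}=0$ and $\tau=\rho/(2^{n+4}nQ^2)$. We call the numbers $z_{S,a,j}-z_{S,a,j+1}$ the *increments* of $S$. Define $\alpha_\emptyset=1$ and, for nonempty $S$,

$$\alpha_S=\sum_{S'\supseteq S}\ \sum_{a',j}\Big[1-\gamma\Big(\frac{z_{S',a',j}-z_{S',a',j+1}}{\tau}\Big)\Big].$$

Let $\nu(u)=(1-\gamma(u))/u$, with $\nu(0)=0$. This function is smooth. For a name $a$, a flag $\sigma\in\{0,1\}$ and $|S|=t$, define

$$\alpha^\sigma_S=\alpha_S+\sigma\mathbb 1_{\{a\in S\}}\alpha_{S\setminus\{a\}},\qquad \pi^\sigma_S=\alpha^\sigma_S\,\nu\Big(\sum_{|S'|=t}\alpha^\sigma_{S'}\Big),\qquad X^\sigma_t=x_t+\sum_{|S|=t}\pi^\sigma_Sz_{S,a,1}.$$

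The weights $\pi_S^\sigma$ at level $t$ are nonnegative and sum to at most 1. They sum to exactly 1 when $\sum_{|S|=t}\alpha^\sigma_S\ge\frac12$. Finally, set

$$G=\gamma\Big(\sum_{S\ni a}\alpha_S\Big),\qquad F_1^a=F_1(X^0),\qquad F_2^a=F_2(X^0),\qquad F_3^a=G\,F_3(X^1).$$

The next lemma shows that the watermarks vanish on average. We write $\mathbb E_a$ for the average over names.

**Lemma 7** Fix $R$. Let $\varphi$ be a smooth function on $\mathbb R^3\times\mathbb R$ whose derivatives of every order are bounded when its first three arguments are bounded. Let $M\to\infty$ with the other parameters fixed. Then the following hold uniformly in $\|w\|\le2R$ and $y\in\mathbb R$.

(a) The function $\mathbb E_a\varphi(F_1^a,F_2^a,F_3^a,y)-\varphi(F_1(x),F_2(x),F_3(x),y)$ and its derivatives in $(w,y)$ up to order $s+1$ tend to zero.

(b) $\mathbb E_a\|\nabla F_i^a\|^2\le4\sup\|\nabla F_i\|^2+o(1)$ for $i=1,2,3$.

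*Proof.* Implied constants in this proof may depend on every parameter except $M$. The vector of increments has norm at most $4R$, so only $O(1)$ increments have size at least $\tau/4$. Near $w$, only these contribute to the $\alpha_S$. Hence only $O(1)$ weights $\pi^\sigma_S$ are nonzero near $w$, and the weights and the functions $F_i^a$ have derivatives of size $O(1)$. Moreover, $G\equiv1$ near $w$ for all but $O(1)$ names.

Write $z^a=(z_{S,a,1})_S$, and fix a unit direction $(x',z',y')$. Call $a$ *typical* if $G\equiv1$ near $w$ and $\|z^a\|,\|z'^a\|\le M^{-1/4}$. Since $\sum_a\|z^a\|^2\le4R^2$ and $\sum_a\|z'^a\|^2\le1$, the other names form a fraction $O(M^{-1/2})$.

For typical $a$, the difference $X^\sigma-x$ and its derivatives in the fixed direction are $O(M^{-1/4})$. The chain rule, averaging and polarization give (a).

For typical $a$ we also have $\nabla X_t^\sigma=e_t+\sum_{|S|=t}\pi^\sigma_Se_{S,a,1}+O(M^{-1/4})$. The main terms are orthogonal for different $t$ and have norm at most $\sqrt2$. The Jacobian of $X^\sigma$ therefore has norm at most 2 for large $M$, which gives (b). ∎

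For any small set of seeds, by contrast, the watermarks persist. Given sets of names $\mathcal A\subset\mathcal B$ with $|\mathcal B|\le n$, let $W_q\subset E$ be the subspace defined by

$$z_{S,a,j}=0\ \text{ unless } S\subset\mathcal A,\ a\in\mathcal B,\ j\le q;\qquad x_t=\sum_{|S|=t}\sum_{a,j}z_{S,a,j}\quad(1\le t\le T).$$

Then $\{0\}=W_0\subset W_1\subset\dots\subset W_Q$. If $|\mathcal A|<T$, then $x_T=0$ on $W_Q$.

**Lemma 8** Let $0\le q<Q$ and $\operatorname{dist}(w,W_q)<\tau/8$. Then $\nabla F_1^a(w),\nabla F_2^a(w)\in W_{q+1}$ for $a\in\mathcal B$, and $\nabla F_3^a(w)\in W_{q+1}$ for $a\in\mathcal A$.

*Proof.* Every coordinate that vanishes on $W_q$ is smaller than $\tau/8$ in absolute value at $w$. Thus only increments with $S\subset\mathcal A$, $a'\in\mathcal B$ and $j\le q$ contribute to the $\alpha$'s near $w$. Their gradients $e_{S,a',j}-e_{S,a',j+1}$ lie in $W_{q+1}$. So every smooth function of the $\alpha$'s, including $G$ and $\pi^\sigma_S$, has its gradient in $W_{q+1}$. Also $\alpha_S=0$ unless $S\subset\mathcal A$.

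Take $a\in\mathcal B$ if $\sigma=0$, and $a\in\mathcal A$ if $\sigma=1$. Then $\pi_S^\sigma=0$ unless $S\subset\mathcal A$. If the weights at level $t$ sum to 1, the vector $e_t+\sum_{|S|=t}\pi^\sigma_Se_{S,a,1}$ lies in $W_{q+1}$. Hence

$$\sum_{|S|=t}\alpha_S^\sigma\ge\tfrac12\quad\Longrightarrow\quad\nabla X^\sigma_t\in W_{q+1}. \tag{6}$$

Let $t\ge1$ be the first level with $\sum_{|S|=t}\alpha_S<1$. If there is none, (6) applies at every level and the proof is complete. Otherwise (6) applies at all levels below $t$.

Every set of size at least $t$ has a subset of size $t$, so all its increments are smaller than $\tau/2$. By telescoping, its coordinates are smaller than $Q\tau/2$. The nearest point of $W_q$ has at most $2^nnQ$ nonzero $z$-coordinates, and those at levels $t$ and above are at most $Q\tau$ in absolute value. Therefore, for $j\ge t$,

$$|X_j^\sigma|\le2^nnQ^2\tau+\tau/8+Q\tau/2<\rho/4.$$

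By (P3), $\nabla F_1^a$ and $\nabla F_2^a$ are combinations of the $\nabla X^0_j$ with $j<t$, so they lie in $W_{q+1}$. Similarly,

$$\nabla F_3^a=F_3(X^1)\nabla G+G\sum_{j\le t}\partial_jF_3(X^1)\,\nabla X_j^1.$$

Only the term $j=t$ remains, and only when $G\neq0$. In that case $\sum_{S\ni a}\alpha_S<\frac12$, so

$$\sum_{|S|=t}\alpha^1_S\ \ge\sum_{|S'|=t-1,\ a\notin S'}\alpha_{S'}\ \ge\ \tfrac12.$$

Thus (6) applies to this term as well. ∎

**Step 3: hiding the coordinates.** Let $R=C_1\sqrt T$, where $C_1=C_1(s)\ge1$ is large. Define $\chi(v)=v\,\gamma(\|v\|/(4R))$ on $\mathbb R^d$. This map is the identity on $\|v\|\le R$ and has norm at most $2R$. Its $j$-th derivative is at most $CR^{1-j}$ for $1\le j\le s+1$, independently of $d$. Let $V:E\to\mathbb R^d$ be a uniformly random linear isometry.

**Lemma 9** Let $r>0$, and let $\{0\}=W_0\subset\dots\subset W_Q$ be subspaces of $E$. For each $q$, let $\mathcal H_q$ be a family of smooth functions whose gradients lie in $W_q$ at all points at distance less than $r$ from $W_{q-1}$.

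A deterministic algorithm chooses $v_1,\dots,v_{Q+1}$ in turn. At step $q\le Q$ it also chooses $H\in\mathcal H_q$ and receives the value and all derivatives of $H(V^\top\chi(\cdot))$ at $v_q$. If $d\ge CQ(\dim E)(1+R^2/r^2)$, then

$$\mathbb P\Big(\operatorname{dist}\big(V^\top\chi(v_{Q+1}),W_Q\big)<r\Big)\ge9/10.$$

*Proof.* Put $w_q=V^\top\chi(v_q)$. After step $q$, reveal $w_q$ and the restriction $V|_{W_q}$. If $\operatorname{dist}(w_q,W_{q-1})<r$, then near $w_q$ the function $H$ depends only on the projection onto $W_q$. The revealed data then determine the answer to the query. If this distance condition ever fails, replace all later queries by zero. It suffices to show that in this modified process the condition holds for all $q\le Q+1$ with probability at least $9/10$.

Let $K_q=VW_{q-1}+\operatorname{span}\{\chi(v_i):i<q\}$. Let $u_q$ be the normalized component of $\chi(v_q)$ orthogonal to $K_q$, or zero if that component vanishes. Both are determined by the data revealed before step $q$.

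Those data are unchanged if $V$ is replaced by $OV$, where $O$ is orthogonal and fixes $K_q$ pointwise. The conditional law of $V$ is therefore invariant under such $O$. Hence the conditional mean of $\|V^\top u\|^2$ is the same for all unit vectors $u\perp K_q$. Summing over an orthonormal basis of $K_q^\perp$ shows that $\zeta^2=\sum_q\|V^\top u_q\|^2$ satisfies

$$\mathbb E\zeta^2\le\frac{(Q+1)\dim E}{d-\dim E-Q}.$$

The nonzero $u_q$ are orthonormal. By induction, $\chi(v_q)=Vw'+u$ for some $w'\in W_{q-1}$ and $u\in\operatorname{span}(u_1,\dots,u_q)$, and $\|V^\top u\|\le\zeta\|u\|$. Applying $I-VV^\top$ gives $(1-\zeta^2)\|u\|^2\le4R^2$. Consequently, when $\zeta<1$,

$$\operatorname{dist}(w_q,W_{q-1})\le\frac{2R\zeta}{\sqrt{1-\zeta^2}}.$$

This is less than $r$ if $\zeta\le\min\{1/2,r/(4R)\}$. Markov's inequality completes the proof. ∎

**Step 4: the model.** A seed consists of four independent parts: a uniform name $a$, the variable $U$, a Bernoulli variable $B$ with mean $\rho$, and a fair coin that declares the seed *moving* or *resting*. Put

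$$Y=F_2^a+(B/\rho)F_3^a,$$

so that $|Y|\le C$ by (P1). Define $H(w,\xi)$ by

$$H=U+\mu bF_1^a\quad\text{(moving)},\qquad H-\mu b\,\gamma(H/b)\,Y=U\quad\text{(resting)}.$$

For small $\eta$, the map $y\mapsto y-\mu b\gamma(y/b)Y$ has derivative in $[\frac12,\frac32]$. The second equation therefore has a unique solution, which is smooth in $w$ and equals $U$ when $|U|\ge b/2$. With $v=\theta/b$ and $w=V^\top\chi(v)$, set

$$h(\theta,\xi)=H(w,\xi),\qquad g\equiv1,\qquad c(\theta)=\lambda\mu b\|v\|^2/16.$$

We check that this model is $s$-regular for every $V$, once $A$ and then $M$ are large. The choice of $M$ does not depend on $d$. The pathwise assumptions hold because $h$ is smooth with bounded gradient. Condition (i) holds because $c\ge c(0)=0$ and $p-c$ is a probability.

For (ii), the linearity of $\Lambda$ on $[-1,1]$ gives

$$P-c=\tfrac12\mathbb E_a\Lambda(y-\mu bF_1^a)+\tfrac12\Lambda(y)+\tfrac12\lambda\mu b\,\gamma(y/b)\,\mathbb E_a(F_2^a+F_3^a). \tag{7}$$

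By Lemma 7(a), replacing each $F_i^a$ by $F_i(x)$ changes the derivatives up to order $s+1$ by an arbitrarily small amount. After this replacement, consider $\mu bF_1$ and $\mu b\gamma(y/b)(F_2+F_3)$ as functions of $(\theta,y)$. By (P1), (5) and $R\ge\sqrt T$, their derivatives of orders $1,\dots,s+1$ are at most $C/A$. The Hessian of $c$ is also at most $C/A$. The derivatives in (ii) are thus at most $\frac12+C/A+o(1)\le1$.

For (iii), condition on all parts of the seed except $U$. Then $h$ has density at most 1. Moreover, $\|\nabla h\|$ is at most $C\mu\|\nabla F_1^a\|$ for a moving seed and $C\mu\|\nabla Y\|$ for a resting seed, and neither bound involves $U$. By Lemma 7(b), (P1) and (5),

$$\mathbb E\big[\|\nabla h\|^2\mathbb 1_{\{|h|\le t\}}\big]\le Ct\mu^2(T+1/\rho)\le Ct/A\le t.$$

For the continuous case, keep $c$, omit the indicator, and take $g=\frac12\lambda\mu b(F_1^a+Y)$. The same estimates give $|g|\le C/A$, $\mathbb E\|\nabla g\|^2\le C/A$ and (ii). This model is therefore continuous $s$-regular.

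In both cases, using $|\mu bF_1^a|\le1$ in (7) for the discontinuous one,

$$p(\theta)=\text{const}+\tfrac12\lambda\mu b\big[\hat F(w)+\|v\|^2/8\big],\qquad\hat F=\mathbb E_a(F_1^a+F_2^a+F_3^a). \tag{8}$$

By Lemma 7(a), we may also assume $\|\nabla\hat F-\nabla F\|\le\frac14$ on $\|w\|\le2R$, where $F$ is regarded as a function of $w$.

**Step 5: every algorithm fails.** In the discontinuous model, call a seed *special* if it is resting, $B=1$ and $|U|<b/2$. This has probability at most $\rho b$. In the continuous model, call it special if $B=1$. A seed that is not special depends on $w$ only through $F_1^a$ and $F_2^a$.

Let $\mathcal B$ be the set of names of the $n$ seeds, and let $\mathcal A$ be the set of names of the special ones. By the choice of $n$ and Markov's inequality, $|\mathcal A|<T$ with probability at least $9/10$.

Condition on the seeds and on the algorithm's own randomness. By Lemma 8, the sample functions satisfy the hypothesis of Lemma 9 with $r=\tau/8$. Choose $d$ as in that lemma. With overall probability at least $4/5$, the output then has $|x_T|<\tau/8<1$.

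Consider such an output and the gradient in $v$ of the bracket in (8). If $\|v\|\le R$, take $j$ from (P2). The component of this gradient along $Ve_j$ is

$$\partial_j\hat F+x_j/4\le-1+\tfrac14+\tfrac14=-\tfrac12.$$

If $\|v\|>R$, the gradient has norm at least $R/4-C\sqrt T\ge\frac12$, by the choice of $C_1$. In either case

$$\|\nabla p(\hat\theta)\|\ge\lambda\mu/4=2\eta.$$

The success probability, averaged over $V$, is at most $1/5$. It is therefore at most $1/5$ for some fixed $V$. ∎

### A.4 Proof of Remark 5

Omit Step 2, and take $E=\mathbb R^T$, $F_i^a=F_i$ and $Q=n$. We may assume that run $q$ uses seed $q$. Let $W_q$ be spanned by the first $\min\{k_q,T\}$ coordinate vectors, where $k_q$ is the number of special seeds among the first $q$.

By (P3), Lemma 9 applies with $r=\rho/4$, and its dimension requirement is polynomial in $1/\eta$. Steps 4 and 5 then go through as before. By (P1) and (5), the global Lipschitz constant of the sample path has second moment at most $C\mu^2(T+1/\rho)\le1$. ∎

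### A.5 Proof of Theorem 6

Take $k$ supported in $[-1,1]$. Use the parameters (4), but with $\beta^{-1}=\lceil(\kappa\eta)^{-2}\rceil$, so that $N\le C\eta^{-3-1/s}$. All points used by (2) lie in a ball of radius $O(1/\eta)$. Round each point at which a gradient is requested to the lattice $(b^s/\sqrt d)\mathbb Z^d$. This moves the point, and changes $\nabla p$, by at most $b^s$. At most $\exp(Cd\log(d/\eta))$ lattice points arise from rounding points of the ball.

*The pool.* Draw $n=\lceil Cd\log(d/\eta)\,b^{-2s-1}\rceil$ seeds. We use Bernstein's inequality in Hilbert space (Pinelis 1994). It states that the average of $n$ independent centered vectors, each of norm at most $L$ and second moment at most $\sigma^2$, has norm at least $t$ with probability at most

$$2\exp\Big(-\frac{nt^2}{2\sigma^2+2Lt/3}\Big).$$

For the centered estimator (1), both $L$ and $\sigma^2$ are at most $C/b$. Apply this with $t=b^s$, together with the binomial Chernoff bound and a union bound. With probability at least $9/10$, both of the following hold at all the lattice points above:

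- The pool average of (1) is within $b^s$ of its mean.
- For each $t=2^jb\le1$ with $j\ge0$, at most $2nt$ seeds have $|h|\le t$.

Work on this event. Since $h$ is 1-Lipschitz, every $\theta$ in the ball satisfies

$$\#\{i:|h(\theta,\xi_i)|\le t\}\le8nt\qquad(t\ge b). \tag{9}$$

*The estimator.* Divide the iterations into phases of length $1/\beta$. During a phase the iterate moves by at most $b$, and all rounded query points lie within $(s+1)b$ of its starting point. Let $I$ be the set of seeds with $|h|\le(s+2)b$ at that starting point. The last term of (1) vanishes throughout the phase for seeds outside $I$, and $|I|\le Cnb$ by (9).

Evaluate the middle term of (1) at a uniformly chosen seed of the pool. Evaluate the last term at a uniformly chosen seed of $I$ and multiply it by $|I|/n$, using zero if $I$ is empty. Given the pool, the resulting estimator is unbiased for the pool average and has variance at most $C$. By Lemma 1, its bias for $\nabla p$ is at most $Cb^s$. Neither constant depends on $\kappa$. Lemma 2 therefore gives conditional success probability at least $9/10$ when $\kappa$ is small.

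*Maintaining $I$.* Run every seed at the start of the first phase. When a seed is run at the start of a phase and gives $|h|=r$, schedule its next check after

$$J=\max\Big\{1,\Big\lfloor\frac{r}{2(s+2)b}\Big\rfloor\Big\}$$

phases. At the starts of the $J$ phases covered by this check, $|h|$ stays in $[r/2,3r/2]$. If $J\ge2$, then $r/2>(s+2)b$, so the seed is correctly left out of $I$.

Charge $1/J$ of the cost of the check to each phase it covers. This charge is at most $Cb/(|h|+b)$, with $h$ evaluated at the start of that phase. By (9) and a dyadic decomposition, the total charge to one phase is at most $Cnb\log(2/b)$. There are $O(1/(\eta b))$ phases, and the last checks of all seeds cost at most $n$ more. The total number of runs is thus at most

$$C\big(n+n\eta^{-1}\log(2/b)+N\big)\le Cd\,\eta^{-3-1/s}\log^2(d/\eta).$$

Stop the algorithm if it exceeds this budget, which cannot happen on the event above. The overall success probability is at least $4/5$. ∎
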